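\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{A Variational Proof of the Concavity of R\'enyi Entropy and Entropy Power of Orders in $[1,2]$ along Heat Flows with Nonnegative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Yu recently proved that the R\'enyi entropy $h_\alpha$ of order $\alpha\in[1,2]$ is concave along the heat flow of a Witten Laplacian on a complete manifold with nonnegative Bakry--\'Emery Ricci curvature, under suitable regularity assumptions. They also proved that the entropy power $e^{\beta h_\alpha/m}$, $0<\beta\le2(2-\alpha)$, is concave when the $m$-dimensional curvature is nonnegative. We give a short proof of both results. Jensen's inequality and one completed square bound the growth of $h_\alpha$ by the ordinary Fisher information of the escort density, evolved by the heat flow at speed $(2-\alpha)/\alpha$. The classical decay of Fisher information, whose proof we include, then gives concavity. This argument needs no second derivative of $h_\alpha$, no heat-kernel estimates and no bounded geometry, and it applies to every normalized positive solution with finite entropy.
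\end{abstract}

\section{Introduction}

Costa's theorem says that Shannon entropy power is a concave function of time along the Euclidean heat flow \cite{costa}. Wu and Yu \cite{WY} extended it to R\'enyi orders between $1$ and $2$, on Euclidean spaces and on weighted manifolds of nonnegative curvature. We show that the passage from the Shannon order to these R\'enyi orders takes only a first-order computation, which involves no curvature term.

\subsection{Weighted manifolds and entropy functionals}

Let $(M,g)$ be a complete connected Riemannian manifold of dimension $n$ with volume measure $\omega$. Fix $\phi\in C^2(M)$, and put $d\mu=e^{-\phi}d\omega$. The Witten Laplacian $L=\Delta-\nabla\phi\cdot\nabla$ generates the heat semigroup $P_t$, whose kernel is $p_t(x,y)$. Its Bakry--\'Emery tensors are
\[
Ric(L)=Ric+\nabla^2\phi,\qquad
Ric_{m,n}(L)=Ric(L)-\frac{\nabla\phi\otimes\nabla\phi}{m-n},\qquad n\le m\le\infty .
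\]
The value $m=n$ is allowed only for constant $\phi$, and the last term is absent when $m=n$ or $m=\infty$. In particular, $Ric_{m,n}(L)\ge0$ implies $Ric(L)\ge0$.

A \emph{normalized positive solution} is a classical solution $u>0$ of $\partial_tu=Lu$ on $M\times(0,\infty)$ such that each $u_t=u(\cdot,t)$ has $\mu$-integral $1$. For a nonnegative function $v\not\equiv0$, the R\'enyi entropy of order $\alpha>1$, the Shannon entropy and the Fisher information are
\[
h_\alpha(v)=\frac1{1-\alpha}\log\int_Mv^\alpha d\mu,\qquad
h_1(v)=-\int_Mv\log v\,d\mu,\qquad
I(v)=\int_{\{v>0\}}\frac{|\nabla v|^2}{v}d\mu .
\]
The probability density $v^\alpha/\int_Mv^\alpha d\mu$ is the \emph{escort density} of $v$.

\subsection{Concavity along heat flow and related literature}

Dembo \cite{dembo} derived Costa's theorem from the Blachman--Stam inequality. Villani \cite{villani} derived it from the $\Gamma_2$ calculus of Bakry and \'Emery \cite{BE}. Versions under curvature-dimension conditions are due to Erbar, Kuwada and Sturm \cite{EKS} and to Li and Li \cite{LL}. At order $2$, concavity of R\'enyi entropy is the classical log-convexity of the $L^2$ norm; see, for example, \cite{CM}. Other orders were studied on the real line by Hung \cite{hung} and by Wu, Yu and Guo \cite{WYG}. Sun \cite{sun} treated Tsallis entropy on $\mathbb R^n$ using the substitution $w=u^{\alpha/2}$ and the parameter $\delta=2/\alpha-1$. We borrow both from that paper.

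The theorems reproved here are those of Wu and Yu \cite[Theorems 3--8]{WY}. Their proof differentiates the entropy twice and applies Sun's substitution. It then determines the sign through four integration-by-parts identities and, for the entropy power, an interpolation between two Cauchy--Schwarz bounds. For the fundamental solution on a manifold of bounded geometry, these operations are justified by Li's estimates on three derivatives of the heat kernel \cite{li} and by moment bounds for the diffusion. For other solutions on manifolds, the four identities are hypotheses.

\subsection{The variational argument and the role of curvature}

The idea is easiest to see for a smooth $v>0$ on a closed manifold. Let $1<\alpha\le2$, suppose that $\rho=v^\alpha$ has integral $1$, and run two heat flows at different speeds:
\[
v_t=P_tv,\qquad \rho_t=P_{\delta t}\rho,\qquad \delta=\frac{2-\alpha}{\alpha}.
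\]
By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\log\int_Mv_t^\alpha d\mu\ \ge\ \int_M\rho_t\log\frac{v_t^\alpha}{\rho_t}d\mu ,
\end{equation}
with equality at $t=0$. Integration by parts gives
\[
\frac d{dt}\int_M\rho_t\log\frac{v_t^\alpha}{\rho_t}d\mu
=\frac1\alpha\int_M\rho_t\Big|\nabla\log\frac{v_t^\alpha}{\rho_t}\Big|^2d\mu-\frac{\alpha-1}\alpha I(\rho_t).
\]
Discard the square. For $\alpha<2$, the de Bruijn identity $\frac d{dt}h_1(\rho_t)=\delta I(\rho_t)$ turns the result into
\[
(2-\alpha)\big(h_\alpha(v_t)-h_\alpha(v)\big)\le h_1(\rho_t)-h_1(\rho),
\]
and the two sides agree to first order at $t=0$. Since any time can serve as the initial time, $e^{2(2-\alpha)h_\alpha/m}$ inherits the concavity of the Shannon entropy power $e^{2h_1/m}$. This explains the exponent $2(2-\alpha)$. The restriction $\alpha\le2$ says that $\rho_t$ must not run backward in time. The Bochner formula is needed only at the Shannon order.

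Inequality \eqref{eq:gibbs} is the Gibbs variational principle. Escort densities have been used for R\'enyi entropy power inequalities by Rioul \cite{rioul}, and differentiating relative entropy along two heat flows of equal speed is standard; see Verd\'u \cite{verdu}. Our contribution is the choice of unequal speeds and the resulting reduction to the Shannon order.

\subsection{Notation}

From now on, integrals without a domain are over $M$ with respect to $\mu$, and $L^p$ and $W^{1,2}$ refer to $\mu$. The subscript in $C^k_0$ indicates compact support. A time subscript always denotes evaluation. For $\varepsilon>0$ we put
\[
I_\varepsilon(v)=\int\frac{|\nabla v|^2}{v+\varepsilon}.
\]
For nonnegative $v\in C^1$, monotone convergence gives $I_\varepsilon(v)\uparrow I(v)$ as $\varepsilon\downarrow0$.

\subsection{Main results}

\subsubsection{Concavity of R\'enyi entropy and of its power}

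\begin{thm}\label{thm:entropy}
Assume $Ric(L)\ge0$. Let $\alpha\in[1,2]$, and let $u$ be a normalized positive solution such that $h_\alpha(u_t)$ is finite for all $t>0$. Then $t\mapsto h_\alpha(u_t)$ is concave on $(0,\infty)$.
\end{thm}

\begin{thm}\label{thm:power}
In the setting of Theorem \ref{thm:entropy}, assume that $Ric_{m,n}(L)\ge0$ for a finite $m\ge n$. Then $t\mapsto e^{\frac\beta mh_\alpha(u_t)}$ is concave on $(0,\infty)$ whenever $0<\beta\le2(2-\alpha)$.
\end{thm}

\subsubsection{The fundamental solution and Euclidean heat flow}

\begin{cor}\label{cor:examples}
For $1<\alpha\le2$, the conclusions of Theorems \ref{thm:entropy} and \ref{thm:power} hold for $u_t=p_t(\cdot,y)$ under the respective curvature conditions alone. They also hold on $\mathbb R^n$, with $L=\Delta$ and $m=n$, for $u_t=P_tu_0$ and any probability density $u_0$. Both assertions extend to $\alpha=1$ when the Shannon entropy is finite.
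\end{cor}

\subsubsection{The pointwise form}

In \cite{WY}, concavity is expressed by the inequalities
\begin{equation}\label{eq:pointwise}
\frac{d^2}{dt^2}h_\alpha(u_t)\le0,\qquad \frac{d^2}{dt^2}e^{\frac\beta mh_\alpha(u_t)}\le0 .
\end{equation}
Our theorems give these wherever the second derivative exists. The following supplement, which is not used to prove concavity, shows that it exists at every time in the settings of \cite{WY}.

\begin{prop}\label{prop:smooth}
In the setting of Theorem \ref{thm:entropy}, $t\mapsto h_\alpha(u_t)$ is twice differentiable on $(0,\infty)$ if $1<\alpha\le2$. The same holds for $\alpha=1$ in each of the following cases.
\begin{enumerate}
\item[(a)] $u$ is the fundamental solution, the curvature tensor and its first three covariant derivatives are bounded, $\phi\in C^4$, $\nabla\phi\in C_b^3$, and $Ric_{m',n}(L)$ is bounded below for some finite $m'\ge n$.
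\item[(b)] The function $u(\log u)^2+(Lu)^2/u+|\nabla u|^4/u^3$ is integrable on $M\times[a,b]$ whenever $0<a<b<\infty$, and
\[
D(t)=\int\Big(\frac{2(Lu)^2}{u}-\frac{|\nabla u|^2Lu}{u^2}\Big)
\]
is finite and continuous on $(0,\infty)$.
\item[(c)] $M=\mathbb R^n$, $L=\Delta$, and $u_t=P_tu_0$ for a probability density $u_0$.
\end{enumerate}
\end{prop}

Together these statements contain \cite[Theorems 3--8]{WY}, where solutions are also normalized and the entropy must be finite for \eqref{eq:pointwise} to have a meaning. Concavity of Tsallis entropy for $1\le\alpha\le2$ follows under the assumptions of Theorem \ref{thm:entropy}, since it is an increasing concave function of $h_\alpha$. We do not treat the additional results of \cite{WY} on Tsallis orders in $(2,3]$ and on complete monotonicity.

\subsection{Plan of the proofs}

Section \ref{sec:diss} lists the semigroup facts that we use and computes the first derivative of the entropy. Section \ref{sec:aux} proves the escort comparison and the decay of Fisher information. Section \ref{sec:conc} combines them to prove Theorems \ref{thm:entropy} and \ref{thm:power} and Corollary \ref{cor:examples}. Proposition \ref{prop:smooth} is proved in the appendix.

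\section{Proof of the first-order dissipation identity}\label{sec:diss}

\subsection{Standard properties of the heat semigroup}

We use the following textbook facts. See \cite{grig} for (P1)--(P3) and \cite[Section 3.2]{BGL} for (P4). Diffusions with a $C^1$ drift, as here, are treated in \cite[Chapter 2]{wang}.

\begin{enumerate}
\item[(P1)] There are $\xi_k\in C_0^\infty$ with $0\le\xi_k\uparrow1$ and $|\nabla\xi_k|\le1/k$.
\item[(P2)] The operators $P_t$ are symmetric, preserve positivity and contract every $L^p$. For $v\in C_0^1$, the curve $t\mapsto P_tv$ is continuous in $W^{1,2}$ on $[0,\infty)$ and $C^1$ in $L^2$ on $(0,\infty)$, and
\begin{equation}\label{eq:weak}
\int\psi\,\partial_tP_tv=-\int\langle\nabla\psi,\nabla P_tv\rangle,\qquad\psi\in W^{1,2}.
\end{equation}
\item[(P3)] Every positive solution satisfies $u_{s+t}\ge P_tu_s$ for $s,t>0$.
\item[(P4)] If $Ric(L)\ge0$, then $P_t1=1$, so $P_t$ preserves integrals. Moreover, $\|\nabla P_tv\|_\infty\le\|\nabla v\|_\infty$ for $v\in C_0^1$.
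\end{enumerate}

If $Ric(L)\ge0$ and $u$ is normalized, both sides of (P3) have integral $1$. Hence
\begin{equation}\label{eq:semigroup}
u_{s+t}=P_tu_s .
\end{equation}

We also use the Bochner formula \cite{BE},
\[
\Gamma_2(f):=\tfrac12L|\nabla f|^2-\langle\nabla f,\nabla Lf\rangle=|\nabla^2f|^2+Ric(L)(\nabla f,\nabla f).
\]
Since $|\nabla^2f|^2\ge(\Delta f)^2/n$ and $\frac{a^2}n+\frac{b^2}{m-n}\ge\frac{(a-b)^2}m$, the condition $Ric_{m,n}(L)\ge0$ gives
\begin{equation}\label{eq:CD}
\Gamma_2(f)\ge|\nabla^2f|^2\qquad\text{and}\qquad\Gamma_2(f)\ge\frac{(Lf)^2}m ,
\end{equation}
where $1/\infty=0$. By interior regularity, solutions of the heat equation are smooth in $t$, and they and their time derivatives belong to $C^2\cap W^{3,p}_{\rm loc}$ in $x$ for every finite $p$. Thus the Bochner formula applies almost everywhere when $\phi$ is only $C^2$. We shall integrate it only against compactly supported functions.

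\subsection{The de Bruijn identity for R\'enyi entropy}

The next identity is known \cite{WYG,sun,WY}. We check that it needs no further integrability assumption.

\begin{lem}\label{lem:debruijn}
In the setting of Theorem \ref{thm:entropy}, let $\alpha>1$ and $w=u^{\alpha/2}$. Then $H(t)=h_\alpha(u_t)$ is locally absolutely continuous, and for almost every $t>0$,
\begin{equation}\label{eq:debruijn}
H'(t)=\frac4\alpha\,\frac{\|\nabla w_t\|_2^2}{\|w_t\|_2^2}<\infty .
\end{equation}
\end{lem}

\begin{IEEEproof}
The function $Z(t)=\int u_t^\alpha$ is positive, finite and, by \eqref{eq:semigroup}, nonincreasing. For $0<a<b$, integration by parts gives
\[
\int\xi_k^2(u_a^\alpha-u_b^\alpha)=\frac{4(\alpha-1)}\alpha X_k^2+4\int_a^b\!\!\int\xi_kw\langle\nabla\xi_k,\nabla w\rangle\,dt,
\qquad X_k^2=\int_a^b\!\!\int\xi_k^2|\nabla w|^2dt .
\]
The left side is at most $Z(a)$, and the last term is at most $4X_k\sqrt{(b-a)Z(a)}/k$ in absolute value. So $X_k$ is bounded and that term tends to zero. Therefore
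\[
Z(a)-Z(b)=\frac{4(\alpha-1)}\alpha\int_a^b\|\nabla w_t\|_2^2\,dt ,
\]
and the lemma follows from $H=(\log Z)/(1-\alpha)$.
\end{IEEEproof}

\section{Two estimates for the concavity proofs}\label{sec:aux}

\subsection{Comparison with the escort flow}

This is the computation from the introduction. We add constants inside the logarithms so that it takes place in $W^{1,2}$.

\begin{lem}\label{lem:escort}
Assume $P_t1=1$ for all $t$. Let $1<\alpha\le2$ and $\delta=2/\alpha-1$. Let $0\le v\in C_0^1$, $v\not\equiv0$, have escort density $\rho$. Then, for $t>0$,
\begin{equation}\label{eq:escort}
h_\alpha(P_tv)-h_\alpha(v)\le\frac1\alpha\int_0^tI(P_{\delta s}\rho)\,ds .
\end{equation}
\end{lem}

\begin{IEEEproof}
We may assume that the right side is finite. Neither side changes when $v$ is multiplied by a positive constant, so we also assume $\int v^\alpha=1$. Then $\rho=v^\alpha\in C_0^1$. The functions $v_s=P_sv$ and $\rho_s=P_{\delta s}\rho$ are bounded, and $\int\rho_s=1$. For $\varepsilon>0$ put
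\[
\eta=\varepsilon^\alpha,\qquad f=\log(1+v_s/\varepsilon),\qquad r=\log(1+\rho_s/\eta),
\]
and
\[
F(s)=\int\rho_s(\alpha f-r)=\int\rho_s\log\frac{(v_s+\varepsilon)^\alpha}{\rho_s+\eta}.
\]
Here $f$ and $r$ are obtained from $v_s$ and $\rho_s$ by smooth Lipschitz maps that vanish at $0$. By (P2), $F$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with
\[
F'(s)=\int(\alpha f-r)\,\partial_s\rho_s+\alpha\int\frac{\rho_s}{v_s+\varepsilon}\,\partial_sv_s-\int\frac{\rho_s}{\rho_s+\eta}\,\partial_s\rho_s .
\]
Each factor multiplying a time derivative is in $W^{1,2}$. By \eqref{eq:weak}, the three terms are, in order,
\[
\delta I_\eta(\rho_s)-\alpha\delta\int\langle\nabla f,\nabla\rho_s\rangle,\qquad
\alpha\int\rho_s|\nabla f|^2-\alpha\int\langle\nabla f,\nabla\rho_s\rangle,\qquad
\delta\eta\int|\nabla r|^2 .
\]
The last one is nonnegative, and $\alpha(1+\delta)=2$. Completing the square, we get
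\begin{equation}\label{eq:square}
F'(s)\ge\delta I_\eta(\rho_s)+\int\big(\alpha\rho_s|\nabla f|^2-2\langle\nabla f,\nabla\rho_s\rangle\big)
\ge\delta I_\eta(\rho_s)-\frac1\alpha I(\rho_s).
\end{equation}
Also $F(0)\ge0$, because $(v+\varepsilon)^\alpha\ge v^\alpha+\varepsilon^\alpha$. Jensen's inequality and \eqref{eq:square} now give
\[
\log\int\frac{\rho_t(v_t+\varepsilon)^\alpha}{\rho_t+\eta}\ \ge\ F(t)\ \ge\ \int_0^t\Big(\delta I_\eta(\rho_s)-\frac1\alpha I(\rho_s)\Big)ds .
\]
Let $\varepsilon\downarrow0$. The integrand on the left is at most $2(v_t^\alpha+\rho_t)$, and its limit is at most $v_t^\alpha$. Dominated convergence on the left and monotone convergence on the right yield
\[
\log\int v_t^\alpha\ge\frac{1-\alpha}\alpha\int_0^tI(\rho_s)\,ds .
\]
Dividing by $1-\alpha<0$ proves \eqref{eq:escort}.
\end{IEEEproof}

\subsection{Decay of the ordinary Fisher information}

The next lemma is the classical estimate behind Costa's theorem. On $\mathbb R^n$ it is the Blachman--Stam inequality with one Gaussian summand, as used in \cite{dembo}. We give the $\Gamma_2$ argument of \cite{BE,villani}, with the cutoff needed on a noncompact manifold.

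\begin{lem}\label{lem:fisher}
Assume $Ric_{m,n}(L)\ge0$, where $n\le m\le\infty$. If $\rho\in C_0^1$ is a probability density with $I(\rho)<\infty$, then
\[
I(P_t\rho)\le\frac{I(\rho)}{1+2tI(\rho)/m},\qquad t\ge0 .
\]
\end{lem}

\begin{IEEEproof}
Fix $\varepsilon>0$. In this proof put
\[
\rho_t=P_t\rho,\qquad\sigma=\rho_t+\varepsilon,\qquad f=\log\sigma,\qquad q=\sigma|\nabla f|^2,\qquad y(t)=\int q=I_\varepsilon(\rho_t).
\]
By (P2), $y$ is finite and continuous on $[0,\infty)$. By (P4), $|\nabla f|\le B:=\|\nabla\rho\|_\infty/\varepsilon$. Since $\partial_t\sigma=L\sigma$ and $\partial_tf=Lf+|\nabla f|^2$, the product rule gives
\[
\partial_tq=Lq-2\sigma\Gamma_2(f).
\]
The first inequality in \eqref{eq:CD} shows that
\[
\xi_k|\nabla q|\le Bq+2\xi_k\sigma|\nabla f||\nabla^2f|\le(B+1)q+\xi_k^2\sigma\Gamma_2(f).
\]
Integrating by parts, we obtain
\begin{equation}\label{eq:local}
\frac d{dt}\int\xi_k^2q\le\frac{2(B+1)}k\,y(t)-2\Big(1-\frac1k\Big)\int\xi_k^2\sigma\Gamma_2(f).
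\end{equation}
Next use $\sigma\ge\rho_t$, the second inequality in \eqref{eq:CD}, and Cauchy--Schwarz for the probability density $\rho_t$:
\[
\int\xi_k^2\sigma\Gamma_2(f)\ge\frac1m\Big(\int\xi_k\rho_tLf\Big)^2
=\frac1m\Big(\int\xi_kq+\int\rho_t\langle\nabla\xi_k,\nabla f\rangle\Big)^2 .
\]
The last integral is at most $B/k$ in absolute value, so the right side tends to $y(t)^2/m$. Integrate \eqref{eq:local} in time and apply Fatou's lemma:
\[
y(b)-y(a)\le-\frac2m\int_a^by(s)^2ds,\qquad0<a<b .
\]
If $y(t)>0$, it follows that $y>0$ on $[0,t]$ and that the continuous function $1/y$ has lower right derivative at least $2/m$ on $(0,t)$. Hence
\[
\frac1{y(t)}\ge\frac1{y(0)}+\frac{2t}m\ge\frac1{I(\rho)}+\frac{2t}m .
\]
Thus $y(t)$ satisfies the asserted bound, as it trivially does when $y(t)=0$. Let $\varepsilon\downarrow0$.
\end{IEEEproof}

\section{Proofs of the R\'enyi concavity theorems}\label{sec:conc}

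We prove the two theorems together, taking $m=\infty$ for Theorem \ref{thm:entropy}.

\subsection{Proof for orders greater than one}

\begin{IEEEproof}[Proof of Theorems \ref{thm:entropy} and \ref{thm:power} for $1<\alpha\le2$]
Let $H$ and $w$ be as in Lemma \ref{lem:debruijn}, and fix a time $s$ at which \eqref{eq:debruijn} holds. For large $k$, let $\rho^{(k)}$ be the escort density of $v^{(k)}=\xi_k^2u_s\in C_0^1$. Since $\xi_k^\alpha w_s\to w_s$ in $W^{1,2}$,
\[
h_\alpha(v^{(k)})\to H(s),\qquad
I(\rho^{(k)})=\frac{4\|\nabla(\xi_k^\alpha w_s)\|_2^2}{\|\xi_k^\alpha w_s\|_2^2}\to\alpha H'(s).
\]
We have $u_{s+t}\ge P_tv^{(k)}$, and $h_\alpha$ reverses pointwise inequalities. Lemmas \ref{lem:escort} and \ref{lem:fisher} therefore give
\[
H(s+t)\le h_\alpha(P_tv^{(k)})\le h_\alpha(v^{(k)})+\frac1\alpha\int_0^t\frac{I(\rho^{(k)})}{1+2\delta\tau I(\rho^{(k)})/m}\,d\tau .
\]
Letting $k\to\infty$ and using $\alpha\delta=2-\alpha$, we find that for all $t>0$,
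\begin{equation}\label{eq:tangent}
H(s+t)-H(s)\le\int_0^t\frac{H'(s)}{1+\kappa\tau H'(s)}\,d\tau,\qquad\kappa=\frac{2(2-\alpha)}m .
\end{equation}
Since $H'(s)\ge0$, the right side is at most $tH'(s)$. For $0<c\le\kappa$, it is also at most $c^{-1}\log(1+ctH'(s))$. Thus both $N=H$ and $N=e^{cH}$ satisfy
\[
N(b)\le N(s)+(b-s)N'(s)\qquad\text{for almost every $s>0$ and all $b>s$.}
\]
This says that the locally absolutely continuous function $s\mapsto\frac{N(b)-N(s)}{b-s}$ has a nonpositive derivative almost everywhere on $(0,b)$. It is therefore nonincreasing for every $b$, which is the concavity of $N$. For Theorem \ref{thm:power}, take $c=\beta/m$.
\end{IEEEproof}

\subsection{Proof at the Shannon endpoint}

\begin{IEEEproof}[Proof of Theorems \ref{thm:entropy} and \ref{thm:power} for $\alpha=1$]
Fix $s>0$, and put $v^{(k)}=\min(u_s,k)$ and $c_k=\int v^{(k)}$. Then $u^{(k)}_t=P_tv^{(k)}/c_k$ is a bounded normalized positive solution, so the preceding proof applies to it at every order $\gamma\in(1,2)$.

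We have $c_k\uparrow1$ and, by \eqref{eq:semigroup}, $P_tv^{(k)}\uparrow u_{s+t}$. For $0<x\le z$,
\[
|x\log x|\le x\log(z/x)+x|\log z|\le z+z|\log z| .
\]
Hence $h_1(u_t^{(k)})$ is finite and tends to $h_1(u_{s+t})$ by dominated convergence. For fixed $k$, we have $h_\gamma(u_t^{(k)})\to h_1(u_t^{(k)})$ as $\gamma\downarrow1$, because $(x^\gamma-x)/(\gamma-1)\downarrow x\log x$. Consequently,
\[
h_1(u_{s+t})=\lim_{k\to\infty}\lim_{\gamma\downarrow1}h_\gamma(u_t^{(k)}),\qquad
e^{\frac\beta mh_1(u_{s+t})}=\lim_{k\to\infty}\lim_{\gamma\downarrow1}e^{\frac{\beta(2-\gamma)}mh_\gamma(u_t^{(k)})}.
\]
For $0<\beta\le2$, the exponent $\beta(2-\gamma)$ is admissible at order $\gamma$. Pointwise limits of concave functions are concave, and $s>0$ was arbitrary.
\end{IEEEproof}

\subsection{The fundamental solution and the Euclidean case}

\begin{IEEEproof}[Proof of Corollary \ref{cor:examples}]
Both flows are normalized positive solutions by (P4). Both lie in $L^2$, since $\int p_t(\cdot,y)^2=p_{2t}(y,y)$ in the first case and $u_t\le(4\pi t)^{-n/2}$ in the second. As $u^\alpha\le u+u^2$, the entropy is finite for $1<\alpha\le2$, and the theorems apply. For $\alpha=1$, finiteness is assumed.
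\end{IEEEproof}

\appendix[Existence of the second derivative]

\begin{IEEEproof}[Proof of Proposition \ref{prop:smooth} for $\alpha>1$]
A symmetric Markov semigroup is analytic on $L^p$ for $1<p<\infty$ \cite[Chapter III, Theorem 1]{stein}. By \eqref{eq:semigroup}, $t\mapsto u_t$ is therefore a smooth curve in $L^\alpha$. Fix $0<a<b$. The fundamental theorem of calculus in $t$ gives
\[
G(x):=\max_{0\le j\le2}\ \max_{a\le t\le b}|\partial_t^ju(x,t)|\le C\sum_{j=0}^3\int_a^b|\partial_t^ju(x,t)|\,dt ,
\]
so $G\in L^\alpha$. We now use Glaeser's argument for nonnegative functions \cite{glaeser}. Let $\theta>0$, $t\in[a+\theta,b-\theta]$ and $\tau=\theta\sqrt{u/G}\le\theta$. Taylor's formula gives $0\le u\pm\tau\partial_tu+\tau^2G/2$, and hence
\[
|\partial_tu|\le(\theta^{-1}+\theta/2)\sqrt{uG}.
\]
It follows that $\partial_t(u^\alpha)$ and
\[
\partial_t^2(u^\alpha)=\alpha u^{\alpha-1}\partial_t^2u+\alpha(\alpha-1)u^{\alpha-2}(\partial_tu)^2
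\]
are bounded in absolute value by a constant times $G^\alpha\in L^1$. By dominated convergence, $\int u_t^\alpha$ is $C^2$, and so is $h_\alpha(u_t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:smooth} for $\alpha=1$]
Under the assumptions in (a), Li \cite[Theorems 5.1 and 5.2]{li} proved that $h_1(u_t)$ has the second derivative $-2\int u\,\Gamma_2(\log u)$ for $t>0$. We need only its existence, for which \cite{WY} relies on the same reference.

For (b), integration by parts gives
\begin{align*}
\frac d{dt}\int\xi_ku\log u&=-\int\xi_k\frac{|\nabla u|^2}u-\int(1+\log u)\langle\nabla u,\nabla\xi_k\rangle,\\
\frac d{dt}\int\xi_k\frac{|\nabla u|^2}u&=-\int\xi_k\Big(\frac{2(Lu)^2}u-\frac{|\nabla u|^2Lu}{u^2}\Big)-2\int\frac{Lu}u\langle\nabla u,\nabla\xi_k\rangle .
\end{align*}
By the assumption and Cauchy--Schwarz, all coefficients of $\xi_k$ and $\nabla\xi_k$ are integrable on $M\times[a,b]$. Letting $k\to\infty$ gives $\frac{d^2}{dt^2}h_1(u_t)=-D(t)$ in the sense of distributions. The function $h_1(u_t)$ is continuous by Theorem \ref{thm:entropy}, and $D$ is continuous by assumption. Thus $h_1(u_t)$ is $C^2$.

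For (c), write $u_t=p_t*u_0$ with $p_t$ Gaussian. For $a\le t\le b$, H\"older's inequality gives
\[
\frac{(\Delta u)^2}u+\frac{|\nabla u|^4}{u^3}\le\Big(\frac{(\Delta p_t)^2}{p_t}+\frac{|\nabla p_t|^4}{p_t^3}\Big)*u_0\le C_{n,a,b}\,u_{2b}.
\]
This proves the integrability of these two terms and, by dominated convergence, the continuity of $D$. In (b), the term $u(\log u)^2$ served only to control $u\log u$ and the last integral in the first identity. Here $\int u|\log u|\le h_1(u_t)+2\log^+\|u_t\|_\infty$ is bounded on $[a,b]$. Taking the $\xi_k$ to be dilates of a fixed cutoff, we have
\[
\int(1+\log u)\langle\nabla u,\nabla\xi_k\rangle=-\int u\log u\,\Delta\xi_k=O(k^{-2})
\]
uniformly on $[a,b]$. The proof of (b) therefore applies.
\end{IEEEproof}

\end{document}
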